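# ResidualPlanner under replacement neighbors: approximation algorithms for marginals and matching conditional lower bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

ResidualPlanner computes an optimal Gaussian matrix mechanism for any workload of marginals in polynomial time, provided that neighboring datasets differ by adding or removing a record. We determine how much of this guarantee survives when neighbors differ by *replacing* a record, the convention of the 2020 Census. The loss is the weighted sum of mean squared errors, and the benchmark is the best Gaussian matrix mechanism.

By changing only its noise scales, we bring ResidualPlanner within the following factors of the benchmark, up to arbitrarily small slack: $1/\alpha\approx1.138$ for marginals on at most two attributes, $1+1/(2\alpha)\approx1.569$ for at most three, and $2$ in general. Here $\alpha$ is the Goemans–Williamson constant. If every attribute has at least $n$ values, the factor $2$ improves to $n/(n-1)$.

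Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the factors $2$ and $n/(n-1)$ are best possible, the former already for four-way marginals. If the Unique Games Conjecture also holds, so are the other two. These lower bounds apply to every polynomial-time private algorithm, including biased, adaptive and non-Gaussian ones. They hold for zCDP and Gaussian DP at every fixed privacy level, and for $(\epsilon,\delta)$-DP when $0<\delta\le1/3$ and the corresponding Gaussian privacy cost is at most $9$.

We also prove, unconditionally, that with exact privacy accounting the closed-form budget split of ResidualPlanner loses a factor of at most $\frac12\big(1+\sqrt{n/(n-1)}\big)$, and that this is sharp.

## 1 Introduction

A marginal counts the records of a dataset for each combination of values of a few attributes. Statistical agencies publish marginals in large numbers, and the matrix mechanism [18] is a standard way to protect them. Constant factors matter in this setting, since halving the variance is worth as much as doubling the zCDP budget.

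ResidualPlanner [13, 27] obtains the best constant among Gaussian matrix mechanisms for every marginal workload. Its running time is polynomial in the size of the requested tables, even though the number of possible records is exponential. Its authors ask how far this combination of optimality and scalability extends.

Their analysis and its successors [14, 17] use *add/remove* neighbors. The other standard convention makes the number of records public and protects the *replacement* of one record. The Census TopDown algorithm [1], which motivates much of this work, uses replacement. The two conventions are often treated as the same up to a rescaling of the budget.

For optimal mechanisms they behave differently. Every added record affects the measurements of ResidualPlanner equally, so their privacy costs add up. The cost of a replacement depends on *which attributes change*, and finding the worst set of attributes is a constraint satisfaction problem. We show that an efficient private algorithm cannot avoid this problem, whatever its design. When it cannot rule out a costly replacement, it must add enough noise to hide one.

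Table 1 gives the resulting thresholds. The *order* of a workload is the largest number of attributes in one of its marginals, $\alpha\approx0.8786$ is the Goemans–Williamson constant, and UGC is the Unique Games Conjecture.

**Table 1.** The best polynomial-time ratio to the optimal Gaussian matrix mechanism, up to arbitrarily small slack, for weighted squared error under replacement neighbors. Under add/remove neighbors, ResidualPlanner attains ratio 1 in every row.

| Workloads | Ratio | The lower bound assumes |
|---|---|---|
| Order at most 2 | $1/\alpha\approx1.138$ | UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$ |
| Order at most 3 | $1+1/(2\alpha)\approx1.569$ | UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$ |
| Order at most $k$, for any $k\ge4$ | $2$ | $\mathrm{NP}\not\subseteq\mathrm{BPP}$ |
| Any order, all domain sizes at least $n$ | $n/(n-1)$ | $\mathrm{NP}\not\subseteq\mathrm{BPP}$ |

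We make three contributions, all for this loss and neighbor relation.

1. **Selection algorithms.** The base mechanisms of ResidualPlanner still contain an optimal Gaussian matrix mechanism. We give polynomial-time choices of their noise scales that attain the ratios of Table 1.
2. **A sharp bound for the closed form.** Suppose a curator keeps the budget split of [13] and calibrates it to its exact replacement cost. With smallest domain size $n$, the worst-case ratio is exactly $\frac12\big(1+\sqrt{n/(n-1)}\big)$, about $1.207$ for binary data.
3. **Lower bounds for all efficient algorithms.** This is the main result. Under the listed assumptions, no polynomial-time private algorithm improves on Table 1. We place no restriction on its noise, its bias or the consistency of its answers, and it need only be accurate on uniformly random datasets of polynomial size. The result covers zCDP, Gaussian DP, and approximate DP in the range stated in Section 2.1.

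Sections 2 and 3 cover background and related work. Section 4 gives the algorithms, and Section 5 analyzes the closed form. Section 6 develops the lower bounds, and Section 7 concludes. The longer proofs are in the appendix.

## 2 Preliminaries

There are $d$ attributes, and attribute $i$ takes $n_i\ge2$ values. A record is an element of $\mathcal U=\prod_i[n_i]$. A dataset $D$ is a list of $N$ records, and $\mathbf x\in\mathbb R^{\mathcal U}$ is its vector of counts. The marginal on $A\subseteq[d]$ is $\mathbf Q_A\mathbf x$. For numbers indexed by attributes, a set subscript denotes a product. For example, $n_A=\prod_{i\in A}n_i$ is the number of cells of the marginal.

A workload $\mathcal W$ is a collection of nonempty sets $A$ with positive rational weights $\mathrm{Imp}_A$. The error of a list of answers $(\hat a_A)$ is
$$\mathrm{err}=\sum_{A\in\mathcal W}\frac{\mathrm{Imp}_A}{n_A}\,\|\hat a_A-\mathbf Q_A\mathbf x\|^2 .$$
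The *loss* of a mechanism is its expected error on the worst dataset. For matrix mechanisms, this is the weighted sum of variances of [13, Section 6].

**Table 2.** Notation.

| Symbol | Meaning |
|---|---|
| $n$, $r$, $\kappa$ | $\min_i n_i$, $\ 1/(n-1)$, and $1+r=n/(n-1)$ |
| $p_i$, $r_i$ | $1-1/n_i$ and $1/(n_i-1)$ |
| $\mathbf J_i$, $\mathbf P_i$ | The $n_i\times n_i$ all-ones matrix, and $\mathbf I-\mathbf J_i/n_i$ |
| $\mathbf e_u$ | The standard basis vector indexed by $u$ |
| $\mathrm{cl}(\mathcal W)$ | The nonempty subsets of members of $\mathcal W$ |
| $q_B$ | The budget of the base mechanism on $B$ |
| $\alpha$ | $\min_{-1\le\zeta<1}\frac{2\arccos\zeta}{\pi(1-\zeta)}$ |

### 2.1 Differential Privacy

The size $N$ is public, and two datasets are neighbors if they differ in one record. Throughout, we fix one of the following definitions together with its parameters. Each determines a number $\mu>0$, the largest shift for which the pair $\mathcal N(0,1),\mathcal N(\mu,1)$ meets the definition.

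- For $\rho$-zCDP [6], $\mu=\sqrt{2\rho}$.
- For $\mu$-Gaussian DP [8], it is the parameter $\mu$ itself.
- For $(\epsilon,\delta)$-DP, $\mu$ solves $\delta_\epsilon(\mu)=\delta$ [4]. Here $\Phi$ is the standard normal cdf and
$$\delta_\epsilon(t)=\Phi(t/2-\epsilon/t)-e^\epsilon\,\Phi(-t/2-\epsilon/t).$$

In the third case we assume $0<\delta\le1/3$ and $\mu\le3$. These two upper limits are needed only in Section 6. From now on, *private* refers to the fixed definition.

### 2.2 Matrix Mechanisms and ResidualPlanner

A Gaussian matrix mechanism measures $\mathbf S\mathbf x+\mathcal N(0,\mathbf\Sigma)$. It returns unbiased answers that are linear in this measurement and in $N$. Its privacy cost matrix is $\mathbf\Gamma=\mathbf S^T\mathbf\Sigma^{-1}\mathbf S$, and it is private exactly when
$$\mathrm{rcost}(\mathbf\Gamma):=\max_{u,u'\in\mathcal U}(\mathbf e_u-\mathbf e_{u'})^T\mathbf\Gamma(\mathbf e_u-\mathbf e_{u'})\le\mu^2 .$$
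Let $\mathrm{OPT}(\mathcal W)$ be the infimum of the loss over private Gaussian matrix mechanisms.

**Definition 1 (Ratio).** Consider an algorithm that takes a workload and a dataset. It has *ratio* $R$ on a class of workloads if, for every $\mathcal W$ in the class and every $N$, it is private and has loss at most $R\cdot\mathrm{OPT}(\mathcal W)$. Running time is measured in terms of the input length and the number of requested cells.

We use two facts from [13, Section 4]. First, ResidualPlanner has a base mechanism for each attribute set $B$. With noise parameter $\sigma_B^2=p_B/q_B$, its privacy cost matrix is $q_B\mathbf\Gamma_B$, where
$$\mathbf\Gamma_B=\frac1{p_B}\bigotimes_{i\in B}\mathbf P_i\otimes\bigotimes_{i\notin B}\mathbf J_i .$$
The matrix $\mathbf\Gamma_B$ has unit diagonal, so $q_B$ is the add/remove cost. Since $N$ is public, we use it in place of the measurement for $B=\emptyset$.

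Second, measurement and reconstruction take polynomial time, and each reconstructed cell of the marginal on $A$ has variance
$$\sum_{\emptyset\ne B\subseteq A}\frac{p_B^2}{n_{A\setminus B}^2\,q_B}=p_A^2\sum_{\emptyset\ne B\subseteq A}\frac{r_{A\setminus B}^2}{q_B}.\tag{1}$$
The loss with positive budgets $q=(q_B)_{B\in\mathrm{cl}(\mathcal W)}$ is therefore
$$L(q)=\sum_B\frac{w_B^2}{q_B},\qquad w_B=\Big(\sum_{A\in\mathcal W,\ A\supseteq B}\mathrm{Imp}_A\,p_A^2\,r_{A\setminus B}^2\Big)^{1/2}.$$
The closed-form split of [13, Section 6] takes $q$ proportional to $w$. As usual for matrix mechanisms, our upper bounds treat real arithmetic and Gaussian sampling as exact.

## 3 Additional Related Work

Lebeda, Nikolov and Tang [17] recover the optimality of ResidualPlanner by Fourier analysis and extend it to product queries. QuerySmasher [14] handles more general workloads. Both use add/remove neighbors. Lebeda [16] considers both conventions for one-way counts.

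The closest general result is by Nikolov and Tang [20]. They prove that Gaussian noise is optimal up to constant factors among unbiased mean estimators. They also optimize its covariance using an approximate oracle for quadratic maximization. Our selection step follows the same principle, and we identify the best possible constants for marginals.

Xiao and Tao [26] showed that computing the $\ell_1$ sensitivity of a set of counting queries is NP-hard. Such a result leaves open whether an algorithm could succeed without computing the sensitivity. Ullman and Vadhan [24] proved cryptographic hardness for two-way marginals when the output must be synthetic data. Traitor tracing gives hardness for arbitrary outputs, but for specially constructed queries [23]. Our gaps are only constant factors, but they hold for marginals with unrestricted output and need no cryptographic assumption.

Lemma 3 correlates the error with one record, as fingerprinting arguments do [7]. It uses a large random dataset to remove data dependence, in the spirit of [5]. Its last step uses the scale-mixture and tangent-line argument of Wei, Bienstock and Polychroniadou [25], who treat additive noise with Euclidean sensitivity.

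Our four-query test is a variant of Håstad's tests [12], and our two-query test is that of Khot, Kindler, Mossel and O'Donnell [15]. The test for larger domains uses the partition idea from the hardness of set cover and exact hitting set [9, 11]. Austrin and Håstad [3] study related gaps for constraints without negations under UGC. A recent preprint [21] announces a proof of UGC. We keep it as an explicit hypothesis.

## 4 ResidualPlanner under Replacement Neighbors

### 4.1 Privacy Cost and Optimality of the Base Mechanisms

Encode a replacement by a vector $y$, with $y_i=1$ if attribute $i$ is unchanged and $y_i=-r_i$ otherwise. Define
$$F(q)=\max_{y\in\prod_i\{1,-r_i\}}\ \sum_Bq_B\,(1-y_B).$$
The following theorem adapts the symmetry argument of [13].

**Theorem 1.** *With budgets $q$, ResidualPlanner has replacement cost $2F(q)$. Moreover,*
$$\mathrm{OPT}(\mathcal W)=\frac2{\mu^2}\,\inf_{q>0}L(q)F(q).$$

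**Example 1.** Take two binary attributes and $q_{\{1\}}=q_{\{2\}}=q_{\{1,2\}}=1$. Each base mechanism alone has replacement cost 4. Any replacement affects at most two of the three, so together they cost 8 rather than 12.

**Lemma 1.** $\ \sum_Bq_B\le F(q)\le\kappa\sum_Bq_B$.

*Proof.* If $y_B$ is negative, then $|y_B|\le r$, which gives the upper bound. For two independent uniform records, the $y_i$ are independent with mean zero. Averaging over this pair gives the lower bound. ∎

### 4.2 The Selection Step

Let $U$ be a positively homogeneous function with $F\le U\le R\cdot F$. By Theorem 1, we obtain ratio $R$ by running ResidualPlanner with a solution of
$$\text{minimize } L(q)\quad\text{subject to}\quad U(q)\le\mu^2/2.\tag{2}$$
Lemma 1 provides $U(q)=\kappa\sum_Bq_B$. For low orders, semidefinite programming gives better choices.

**Theorem 2.** *For every fixed $\eta>0$, ResidualPlanner with suitable budgets runs in polynomial time and has the following ratios, for arbitrary domain sizes.*

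1. *Ratio $\kappa\le2$ on all workloads, with $q_B=\mu^2w_B/(2\kappa\sum_{B'}w_{B'})$.*
2. *Ratio $1$ on workloads of order 1.*
3. *Ratio $1/\alpha+\eta$ on workloads of order at most 2.*
4. *Ratio $1+1/(2\alpha)+\eta$ on workloads of order at most 3.*

For binary data, part 1 spends an add/remove cost of $\mu^2/4$. This is what one gets by treating a replacement as a removal followed by an addition. Theorem 5 will show that, from order 4 on, this simple conversion has the best possible worst-case ratio unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

## 5 How Far the Closed-Form Split Can Be Improved

Part 1 of Theorem 2 can lose accuracy in two ways: it may overestimate $F$, and it may split the budget badly. When $d$ is small, $F(w)$ can be found by enumeration, and only the second loss remains.

**Theorem 3.** *Take $q$ proportional to $w$, scaled so that $2F(q)=\mu^2$. Its loss is at most $\frac{1+\sqrt\kappa}2\,\mathrm{OPT}(\mathcal W)$. For every $n\ge2$, workloads of order 3 with all domain sizes equal to $n$ come arbitrarily close to this factor.*

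The matching examples come from a construction that we reuse in Section 6. A marginal requires measurements on all of its subsets, which limits our control over $w$. Making many copies of each attribute renders those measurements negligible.

**Definition 2 (Product test).** A *product test* of length $k$ is a finite set $V$ of variables with an explicitly listed rational distribution over tuples $t=(v_1,\dots,v_j)$, where $0\le j\le k$. Variables may repeat. For $y\in[-1,1]^V$, put
$$y_t=y_{v_1}\cdots y_{v_j},\qquad \mathrm{val}(y)=\mathbb E_t[1-y_t].$$

Fix $n\ge2$, $\gamma\in(0,1)$ and positive numbers $c_0,\dots,c_k$. Let $K=k+\lceil4^k/\gamma^2\rceil$. The *workload of the test* has attribute set $V\times[K]$, and every attribute has $n$ values.

To define its marginals, draw $t$ and attach an independent uniform index in $[K]$ to each entry. Two entries become the same attribute with probability at most $k^2/K\le\gamma$. For nonempty $A$, let $\omega_A$ be the probability that the entries are distinct and form the set $A$. The workload consists of the sets with $\omega_A>0$, with weights
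$$\mathrm{Imp}_A=c_{|A|}\,\omega_A^2/p_A^2 .$$

**Lemma 2.** *If $\mathrm{val}(y)\le s$ for all $y\in[-r,1]^V$, then the workload of the test has budgets $q$ with*
$$F(q)\le s+2\gamma,\qquad L(q)\le(1+\gamma)\,\mathbb E_t[c_{|t|}].$$

## 6 Lower Bounds for All Polynomial-Time Algorithms

We first show that a costly replacement forces every private mechanism to have large error on random data, with a sharp constant. This error can be measured without knowing the replacement. An algorithm with a good ratio would therefore reveal whether a costly replacement exists, and we show that deciding this is NP-hard.

### 6.1 An Error Bound for Arbitrary Mechanisms

Non-Gaussian noise can beat Gaussian noise by a constant factor in low dimension. To remove this advantage, we let each record consist of many independent blocks. We also truncate the error, so that its mean can be estimated by sampling.

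**Lemma 3.** *For every $\gamma>0$ there is a positive integer $C$, depending only on $\gamma$ and the privacy definition, with the following property.*

*Let $\mathcal X$ be finite and $\phi:\mathcal X\to\mathbb R^m$. Let $(u,u')$ be an exchangeable pair with uniform marginals on $\mathcal X$. Let $\psi=\psi(u,u')\in\mathbb R^m$ satisfy $\psi(u',u)=-\psi(u,u')$ and*
$$\mathbb E[\psi\psi^T]\preceq\mathbf I,\qquad\|\psi\|^2\le2m,\qquad0\le\langle\psi,\phi(u')-\phi(u)\rangle\le4 .$$
*Put $b=\mathbb E\langle\psi,\phi(u')-\phi(u)\rangle$. Let $D$ consist of $N=C^2m^2$ independent uniform records from $\mathcal X^C$. Let $T(D)\in\mathbb R^{Cm}$ be the sum of $(\phi(u^1),\dots,\phi(u^C))$ over its records $(u^1,\dots,u^C)$. Then every private mechanism $\mathcal M$ satisfies*
$$\mathbb E\min\Big\{\frac{\|\mathcal M(D)-T(D)\|^2}{C^2},\ C\Big\}\ \ge\ \frac{b^2}{\mu^2}-\gamma .$$

### 6.2 From Product Tests to Error Gaps

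**Definition 3 (Gap problem).** Fix $n$, $k$, $\gamma\in(0,1/10]$ and $s,c,c_0,\dots,c_k\in[1,2]$. The $(c,s,\gamma)$-*gap problem* takes a product test of length $k$ with $\mathbb E_t[c_{|t|}]=c$, and asks which of the following holds.

- **Yes:** There is a distribution over $y\in\{1,-r\}^V$ such that $\Pr_t\big[\mathbb E_y(1-y_t)\ge c_{|t|}-\gamma\big]\ge1-\gamma$.
- **No:** $\mathrm{val}(y)\le s+\gamma$ for all $y\in[-1,1]^V$.

The Yes condition concerns almost every tuple separately. A large average value would not suffice, because a mechanism could shift its budget toward the marginals that the replacement leaves unchanged.

**Theorem 4.** *Fix the parameters of a gap problem. There are a constant $C$ and a polynomial-time map from tests to pairs $(\mathcal W,N)$ with the following properties. The workload has order at most $k$ and all domain sizes equal to $n$, and $N$ is polynomially bounded.*

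1. *In the No case, $\mathrm{OPT}(\mathcal W)\le2(1+\gamma)(s+3\gamma)c/\mu^2$.*
2. *In the Yes case, every private mechanism, run on $N$ independent uniform records, has*
$$\mathbb E\min\{\mathrm{err},C\}\ge2(c-5\gamma)^2/\mu^2-\gamma .$$

### 6.3 The Thresholds

**Lemma 4.** *For every $n\ge2$ and $\gamma\in(0,1/10]$, there is a $k$ such that the $(\kappa,1,\gamma)$-gap problem is NP-hard.*

**Lemma 5.** *For $n=2$, $k=4$ and every $\gamma\in(0,1/10]$, the $(2,1,\gamma)$-gap problem is NP-hard.*

**Lemma 6.** *Assume UGC and let $n=2$. There are NP-hard gap problems with $\gamma$ arbitrarily small and $c/s$ arbitrarily close to $1/\alpha$ for $k=2$, and to $1+1/(2\alpha)$ for $k=3$.*

**Theorem 5.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Fix a privacy definition as in Section 2.1, and let $\eta>0$. No randomized polynomial-time algorithm has either of the following ratios.*

1. *Ratio $n/(n-1)-\eta$ on workloads with all domain sizes $n$ and order at most $k$, where $n\ge2$ is fixed and $k$ is a sufficiently large constant.*
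2. *Ratio $2-\eta$ on binary workloads of order at most 4.*

*If UGC also holds, the same is true of the following ratios.*

3. *Ratio $1/\alpha-\eta$ on binary workloads of order at most 2.*
4. *Ratio $1+1/(2\alpha)-\eta$ on binary workloads of order at most 3.*

*Proof.* Suppose an algorithm has one of these ratios $R$. Lemmas 4–6 give NP-hard gap problems with $c/s\ge R+\eta/2$ and arbitrarily small $\gamma$. Since $c,s\in[1,2]$, we can choose $\gamma$ so that
$$2R(1+\gamma)(s+3\gamma)c/\mu^2\ <\ 2(c-5\gamma)^2/\mu^2-\gamma .$$
Given a test, construct $(\mathcal W,N)$ by Theorem 4 and run the algorithm on a uniformly random dataset. We generated the dataset, so we can compute $\min\{\mathrm{err},C\}$. Its mean is at most the left side in the No case, and at least the right side in the Yes case. It lies in $[0,C]$, so a constant number of repetitions distinguishes the cases with probability at least $2/3$. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

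Theorems 2 and 5 together establish Table 1.

## 7 Conclusion and Future Work

Under replacement neighbors, the residual basis remains optimal among Gaussian matrix mechanisms, but choosing its noise scales becomes hard. For weighted squared error, and under the stated complexity assumptions, we found the best polynomial-time ratio as a function of the order and, separately, of the smallest domain size. In each case, ResidualPlanner with suitable noise scales attains it up to arbitrarily small slack.

These are worst-case results, and the hard workloads are large and use importance weights. Structured workloads may admit exact solutions. We have not determined the threshold when a domain size $n\ge3$ and an order $k\ge2$ are both fixed. Unweighted workloads and other loss functions are also left open.

## References

1. J. Abowd et al. The 2020 Census Disclosure Avoidance System TopDown Algorithm. *Harvard Data Science Review*, 2022.
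2. S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 1998.
3. P. Austrin, J. Håstad. On the usefulness of predicates. *ACM Trans. Comput. Theory*, 2013.
4. B. Balle, Y.-X. Wang. Improving the Gaussian mechanism for differential privacy. *ICML*, 2018.
5. A. Bhaskara, D. Dadush, R. Krishnaswamy, K. Talwar. Unconditional differentially private mechanisms for linear queries. *STOC*, 2012.
6. M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. *TCC*, 2016.
7. M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. *STOC*, 2014.
8. J. Dong, A. Roth, W. Su. Gaussian differential privacy. *J. R. Stat. Soc. B*, 2022.
9. U. Feige. A threshold of ln n for approximating set cover. *J. ACM*, 1998.
10. M. Goemans, D. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *J. ACM*, 1995.
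11. V. Guruswami, L. Trevisan. The complexity of making unique choices: approximating 1-in-k SAT. *APPROX*, 2005.
12. J. Håstad. Some optimal inapproximability results. *J. ACM*, 2001.
13. G. He, Y. Xiao, L. Toksoz, Z. Ding, D. Zhang, D. Kifer. ResidualPlanner+: a scalable matrix mechanism for marginals and beyond. arXiv:2305.08175.
14. G. He, Y. Xiao, J. Bai, X. Gu, Z. Ding, W. Yin, D. Kifer. Accurate and scalable matrix mechanisms via divide and conquer. arXiv:2604.00868.
15. S. Khot, G. Kindler, E. Mossel, R. O'Donnell. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM J. Comput.*, 2007.
16. C. J. Lebeda. Better Gaussian mechanism using correlated noise. arXiv:2408.06853.
17. C. J. Lebeda, A. Nikolov, H. Tang. Weighted Fourier factorizations: optimal Gaussian noise for differentially private marginal and product queries. arXiv:2512.21499.
18. C. Li, G. Miklau, M. Hay, A. McGregor, V. Rastogi. The matrix mechanism: optimizing linear counting queries under differential privacy. *VLDB J.*, 2015.
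19. E. Mossel, R. O'Donnell, K. Oleszkiewicz. Noise stability of functions with low influences: invariance and optimality. *Ann. Math.*, 2010.
20. A. Nikolov, H. Tang. General Gaussian noise mechanisms and their optimality for unbiased mean estimation. arXiv:2301.13850.
21. OpenAI. The Unique Games Theorem. Preprint, github.com/openai/math, September 2026.
22. R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 1998.
23. J. Ullman. Answering $n^{2+o(1)}$ counting queries with differential privacy is hard. *STOC*, 2013.
24. J. Ullman, S. Vadhan. PCPs and the hardness of generating private synthetic data. *TCC*, 2011.
25. Y. Wei, A. Bienstock, A. Polychroniadou. Asymptotic optimality of the high-dimensional Gaussian mechanism and improved low-dimensional mechanisms for differential privacy. arXiv:2606.08681.
26. X. Xiao, Y. Tao. Output perturbation with query relaxation. *VLDB*, 2008.
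27. Y. Xiao, G. He, D. Zhang, D. Kifer. An optimal and scalable matrix mechanism for noisy marginals under convex loss functions. *NeurIPS*, 2023.

## A Proofs for the Selection Step

### A.1 Proof of Theorem 1

Let $y$ encode the pair $(u,u')$. The $(u,u')$ entry of $\mathbf\Gamma_B$ is $y_B$, and its diagonal entries are 1. Hence $\mathrm{rcost}(\sum_Bq_B\mathbf\Gamma_B)=2F(q)$. Scaling $q$ so that this equals $\mu^2$ gives loss $2L(q)F(q)/\mu^2$.

Conversely, take a private Gaussian matrix mechanism with cost matrix $\mathbf\Gamma$. Suppose it estimates the cell with query vector $\mathbf v$ by applying coefficients $\mathbf a$ to its measurement. Unbiasedness means that $\mathbf v-\mathbf S^T\mathbf a$ is a multiple of $\mathbf 1$. For every $\mathbf z\perp\mathbf 1$,
$$2\mathbf v^T\mathbf z=2\mathbf a^T\mathbf S\mathbf z\le\mathbf a^T\mathbf\Sigma\mathbf a+\mathbf z^T\mathbf\Gamma\mathbf z .$$
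So the variance of the cell is at least
$$\mathcal V(\mathbf v,\mathbf\Gamma)=\sup_{\mathbf z\perp\mathbf 1}\big(2\mathbf v^T\mathbf z-\mathbf z^T\mathbf\Gamma\mathbf z\big),$$
which is convex in $\mathbf\Gamma$.

Let $\bar{\mathbf\Gamma}$ be the average of $\mathbf\Gamma$ over all permutations of the values within each attribute. Convexity gives $\mathrm{rcost}(\bar{\mathbf\Gamma})\le\mu^2$. These permutations act transitively on the cells of each marginal. Hence the average cell variance of the marginal containing $\mathbf v$ is at least $\mathcal V(\mathbf v,\bar{\mathbf\Gamma})$.

An entry of $\bar{\mathbf\Gamma}$ depends only on which attributes agree. Thus $\bar{\mathbf\Gamma}$ is a linear combination of Kronecker products of the matrices $\mathbf I$ and $\mathbf J_i$, and we can write $\bar{\mathbf\Gamma}=\sum_{B\subseteq[d]}q_B\mathbf\Gamma_B$. Now
$$\mathbf\Gamma_B=\frac{|\mathcal U|}{n_Bp_B}\,\mathbf\Pi_B,$$
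where the $\mathbf\Pi_B$ are mutually orthogonal projections that sum to $\mathbf I$, and $\mathbf\Pi_\emptyset$ projects onto $\mathbf 1$. Since $\bar{\mathbf\Gamma}\succeq0$, all $q_B\ge0$.

For a cell $\mathbf v$ of the marginal on $A$, we have $\|\mathbf\Pi_B\mathbf v\|^2=p_B|\mathcal U|/(n_An_{A\setminus B})$ if $B\subseteq A$, and $\mathbf\Pi_B\mathbf v=0$ otherwise. Maximizing separately in each subspace shows that $\mathcal V(\mathbf v,\bar{\mathbf\Gamma})$ equals (1). In particular, $q_B>0$ on $\mathrm{cl}(\mathcal W)$.

Discard the other coordinates of $q$. This cannot increase $F$, because $1-y_B\ge0$. We obtain $2F(q)\le\mu^2$, and the loss of the mechanism is at least $L(q)\ge2L(q)F(q)/\mu^2$. ∎

### A.2 Proof of Theorem 2

For part 1, use $U=\kappa\sum_Bq_B$ and solve (2) by Cauchy–Schwarz. For part 2, $F(q)=\sum_i(1+r_i)q_{\{i\}}$ is linear, so we can do the same with $U=F$.

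For the other parts, write $y_i=\frac{1-r_i}2+\frac{1+r_i}2s_i$ with $s_i\in\{\pm1\}$. The two coefficients are nonnegative and sum to 1. So each $y_B$ is a convex combination of the products $s_S$ with $S\subseteq B$, and
$$F(q)=\max_s\sum_{S\ne\emptyset}z_S(1-s_S),\qquad z_S=\sum_{B\supseteq S}q_B\prod_{i\in S}\frac{1+r_i}2\prod_{i\in B\setminus S}\frac{1-r_i}2\ \ge0 .$$

For a graph with nonnegative edge weights $z_{ij}$, let
$$X=\max\Big\{\sum_{i<j}z_{ij}(1-\mathbf Y_{ij}):\ \mathbf Y\succeq0,\ \mathbf Y_{ii}=1\Big\}.$$
Goemans and Williamson [10] proved that $\alpha X\le\max_s\sum_{i<j}z_{ij}(1-s_is_j)\le X$.

*Order 2.* Add a vertex $0$ and regard $z_{\{i\}}$ as the weight of the edge $\{0,i\}$. A global sign change lets us assume $s_0=1$. So $U=X$ satisfies $F\le U\le F/\alpha$.

*Order 3.* Form $X$ from the sets $S$ of size 2 only. Let $Z=\sum_{|S|\text{ odd}}z_S$ and $U=X+2Z$, so that $F\le U$. Setting every $s_i=-1$ gives $F\ge2Z$. Averaging over a maximum cut $s$ and its negation $-s$ gives $F\ge\alpha X+Z$. Therefore
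$$U=\frac1\alpha(\alpha X+Z)+\Big(1-\frac1{2\alpha}\Big)2Z\le\Big(1+\frac1{2\alpha}\Big)F .$$

*Running time.* In both cases $U$ is convex and homogeneous, and $\sum_Bq_B\le U(q)\le2\sum_Bq_B$. Solving the semidefinite program gives a weak separation oracle for $\{U\le1\}$. Adding $\eta'/(2|\mathrm{cl}(\mathcal W)|)$ to every $q_B$ increases $U$ by at most $\eta'$ and decreases $L$. So, at the price of a factor $1+\eta'$, we may keep all coordinates inverse-polynomially far from zero. The ellipsoid method then solves (2) to any fixed relative accuracy. A final rescaling by an upper estimate of $U$ ensures exact feasibility. ∎

## B Proofs for the Closed-Form Split

### B.1 Proof of Lemma 2

For $B\in\mathrm{cl}(\mathcal W)$, set
$$q_B=\omega_B+\gamma2^{-k}\sum_{A\supsetneq B}\omega_A .$$
Let $y\in\{1,-r\}^{V\times[K]}$, and let $\bar y_v\in[-r,1]$ be its average over the copies of $v$. The indices are independent, and draws with repeated attributes contribute nonnegative terms. Hence $\sum_A\omega_A(1-y_A)\le\mathrm{val}(\bar y)\le s$. The added budgets total at most $\gamma$, so $F(q)\le s+2\gamma$.

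Now let $\emptyset\ne B\subsetneq A\in\mathcal W$. Varying the index of one attribute of $A\setminus B$ produces at least $K-k$ sets that strictly contain $B$ and have the same probability as $A$. Thus $q_B\ge\gamma2^{-k}(K-k)\omega_A\ge2^k\omega_A/\gamma$. By (1), and since $r\le1$,
$$L(q)\le\sum_Ac_{|A|}\,\omega_A^2\sum_{\emptyset\ne B\subseteq A}\frac1{q_B}\le(1+\gamma)\sum_Ac_{|A|}\,\omega_A\le(1+\gamma)\,\mathbb E_t[c_{|t|}].\qquad∎$$

### B.2 Proof of Theorem 3

By Theorem 1, the ratio in question is $L(w)F(w)/\inf_qL(q)F(q)$.

*Upper bound.* Normalize so that $L(w)=\sum_Bw_B=1$. By Lemma 1, $F(w)=\kappa\theta$ for some $\theta\in[1/\kappa,1]$. Let $y$ attain $F(w)$, and put $h_B=1-y_B\in[0,\kappa]$.

For every $q$ and every $\lambda\in[0,1]$, Lemma 1 gives $F(q)\ge\sum_Bq_B(1-\lambda+\lambda h_B)$. By Cauchy–Schwarz, and then concavity in $h_B$ on $[0,\kappa]$,
$$\sqrt{L(q)F(q)}\ \ge\ \sum_Bw_B\sqrt{1-\lambda+\lambda h_B}\ \ge\ \theta\sqrt{1+\lambda r}+(1-\theta)\sqrt{1-\lambda}.$$
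Put $H=\theta^2+(1-\theta)^2/r$, and choose $\lambda$ with $1-\lambda=\kappa(1-\theta)^2/(r^2H)$. Then $1+\lambda r=\kappa\theta^2/H$. Clearly $\lambda\le1$, and $\lambda\ge0$ because $\theta\ge(1-\theta)/r$. The right side above becomes $\sqrt{\kappa H}$. So the ratio is at most
$$\frac\theta H=\frac{\kappa-1}{\kappa\theta+1/\theta-2}\le\frac{\kappa-1}{2\sqrt\kappa-2}=\frac{1+\sqrt\kappa}2 .$$

*Sharpness.* Take two variables $g,h$. Draw $(h,h)$ with probability $r/\kappa$, and $(g,h,h)$ with probability $1/\kappa$. On $[-r,1]^2$,
$$\mathrm{val}(y)=1-y_h^2(r+y_g)/\kappa\le1 .$$
Take $c_2=1$. Let $\gamma\to0$, and let $c_3$ tend to $(1+\sqrt\kappa)^2$ through rationals. By Lemma 2,
$$\inf_qL(q)F(q)\le\frac{r+c_3}\kappa+o(1)=\frac{2(1+\sqrt\kappa)}{\sqrt\kappa}+o(1).$$
On the other hand, $w_A\ge\sqrt{c_{|A|}}\,\omega_A$, so
$$L(w)=\sum_Bw_B\ge\frac{r+\sqrt{c_3}}\kappa-o(1)=\frac{1+\sqrt\kappa}{\sqrt\kappa}-o(1).$$
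Changing exactly the copies of $g$ gives $1-y_A=\kappa$ on every three-way marginal. Hence $F(w)\ge1+\sqrt\kappa-o(1)$, and the ratio tends to $(1+\sqrt\kappa)/2$. ∎

## C Proofs for Arbitrary Mechanisms

### C.1 Proof of Lemma 3

For zCDP and Gaussian DP, call a pair of distributions $(P,Q)$ *admissible* if $\mathrm{KL}(P\|Q)\le\mu^2/2$. For approximate DP, call it admissible if $P(S)\le e^\epsilon Q(S)+\delta$ for all events $S$. The output distributions of a private mechanism on neighbors form an admissible pair. Admissibility is preserved by postprocessing, by mixing with common weights, and by weak limits.

Write $e=\mathcal M(D)-T(D)=(e_1,\dots,e_C)$ and $\Lambda=\|e\|^2/C^2$. If the lemma fails, then for every $C$ there is an instance with
$$\mathbb E\min\{\Lambda,C\}<b^2/\mu^2-\gamma\le16/\mu^2 .\tag{3}$$
We let $C\to\infty$ along these instances. By (3), $\Pr[\Lambda>C]\to0$ and $b^2>\gamma\mu^2$. Passing to a subsequence, we may assume $b\to b_\infty>0$.

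**Step 1: an admissible pair.** Choose a uniform position $i\in[N]$, and write $D_i=(u^1,\dots,u^C)$. Independently for each $j$, draw $u'^j$ from the conditional law of $u'$ given $u=u^j$. Replacing $D_i$ by $(u'^1,\dots,u'^C)$ gives $D'$, and $(D,D',i)$ has the same law as $(D',D,i)$. Put
$$\psi_j=\psi(u^j,u'^j),\qquad b_j=\langle\psi_j,\phi(u'^j)-\phi(u^j)\rangle,\qquad Y_j=\langle e_j,\psi_j\rangle/\sqrt C .$$

Given $(D,D',i)$, postprocess an output $o$ to the vector with coordinates $\langle o_j-T_j(D),\psi_j\rangle/\sqrt C$. On $\mathcal M(D)$ this produces $Y$. On $\mathcal M(D')$ it produces the coordinates
$$\big(\langle\mathcal M_j(D')-T_j(D'),\psi_j\rangle+b_j\big)/\sqrt C .$$
Exchanging $D$ and $D'$ negates $\psi_j$ and preserves $b_j$. So the second vector has the law of $Y'$, where $Y'_j=b_j/\sqrt C-Y_j$. Hence the laws of $Y$ and $Y'$ form an admissible pair.

Let $h=C^{1/8}$, and let $g$ clip a real number to $[-h,h]$. Define
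$$Z(v)=\Big(\frac1C\sum_jg(v_j)^2,\ \frac1{\sqrt C}\sum_jg(v_j)\Big).$$
The laws of $Z(Y)$ and $Z(Y')$ also form an admissible pair. We now find their limits.

**Step 2: the error is nearly independent of the chosen record.** If $\Lambda\le C$, obtain $\bar e$ by rounding each coordinate of $e$ toward zero to a multiple of $1/(Cm)$. Otherwise set $\bar e=0$. Then $\|\bar e\|^2/C^2\le\min\{\Lambda,C\}$.

Each of the $Cm$ coordinates of $\bar e$ takes at most $3C^3m$ values. The records are independent, so their mutual informations with $\bar e$ sum to at most its entropy:
$$\frac1N\sum_{\ell=1}^NI(D_\ell;\bar e)\le\frac{H(\bar e)}N\le\frac{\ln(3C^3m)}{Cm}.$$
This tends to zero uniformly in $m\ge1$. By Pinsker's inequality, the joint law of $\bar e$ and $(u^j,u'^j)_{j\le C}$ is within total variation $o(1)$ of the product of their laws.

When $\Lambda\le C$, replacing $e$ by $\bar e$ changes each $Y_j$ by at most $\sqrt2\,C^{-3/2}$. This changes $Z(Y)$ and $Z(Y')$ by $o(1)$. For the purpose of finding weak limits, we may therefore define $Y$ and $Y'$ using $\bar e$, and take the $C$ pairs to be i.i.d. and independent of $\bar e$.

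**Step 3: the limits.** Given $\bar e$, the $Y_j$ are now independent and symmetric, and $\frac1C\sum_j\mathbb E[Y_j^2\mid\bar e]\le\|\bar e\|^2/C^2$. Let
$$W=\frac1C\sum_j\mathbb E[g(Y_j)^2\mid\bar e].$$
By (3), $\mathbb EW<b^2/\mu^2-\gamma$. Along a subsequence, $W$ converges in law to some $W_\infty\ge0$, and Fatou's lemma gives
$$\mathbb EW_\infty\le b_\infty^2/\mu^2-\gamma .\tag{4}$$

The first coordinate of $Z(Y)$ has conditional mean $W$ and conditional variance at most $h^4/C\to0$. For fixed $\theta$, the conditional characteristic function of the second coordinate is
$$\prod_j\mathbb E\big[\cos(\theta g(Y_j)/\sqrt C)\mid\bar e\big]=e^{-\theta^2W/2}+O(\theta^4h^4/C).$$
Hence $Z(Y)$ converges in law to $(W_\infty,\sqrt{W_\infty}\,G)$, where $G$ is an independent standard normal. So does $Z(-Y)$.

The first coordinates of $Z(Y')$ and $Z(-Y)$ differ by at most $8h/\sqrt C$. For the second coordinates, note that $g(Y_j')-g(-Y_j)\in[0,b_j/\sqrt C]$. For large $C$, this difference equals $b_j/\sqrt C$ whenever $|Y_j|\le h/2$. By (3) and Markov's inequality, the expected fraction of other indices is $O(h^{-2})$. The second coordinates therefore differ by $\frac1C\sum_jb_j$, up to an error tending to zero in probability. This average tends to $b_\infty$ in probability.

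We conclude that the laws of
$$(W_\infty,\ \sqrt{W_\infty}\,G)\qquad\text{and}\qquad(W_\infty,\ b_\infty+\sqrt{W_\infty}\,G)$$
form an admissible pair.

**Step 4: the contradiction.** The KL divergence of this pair is $\mathbb E[b_\infty^2/(2W_\infty)]$. By Jensen's inequality and (4), it exceeds $\mu^2/2$. This settles zCDP and Gaussian DP.

For approximate DP we use a tangent line, as in [25]. Put $f(v)=\delta_\epsilon(v^{-1/2})$ and $f(0)=1$. Admissibility says that $\mathbb Ef(W_\infty/b_\infty^2)\le\delta$. With $t=v^{-1/2}$,
$$-f'(v)=\tfrac12\,t^3\,\Phi'(t/2-\epsilon/t).$$
The logarithmic derivative of the right side in $t$ is $(3-t^2/4+\epsilon^2/t^2)/t$. It changes sign once, from positive to negative, at some $t_0\ge\sqrt{12}$. So $f$ is concave on $[0,t_0^{-2}]$ and convex on $[t_0^{-2},\infty)$.

Since $\mu\le3$, the point $\mu^{-2}$ lies in the convex part, and the tangent there lies below $f$ on that part. At $v=0$ the tangent has value at most $\delta+\mu/(2\sqrt{2\pi})<1=f(0)$. By concavity, it lies below $f$ on the first part too. Therefore
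$$\mathbb Ef(W_\infty/b_\infty^2)\ \ge\ \delta+f'(\mu^{-2})\big(\mathbb EW_\infty/b_\infty^2-\mu^{-2}\big)\ >\ \delta,$$
by (4) and $f'<0$. This is a contradiction. ∎

### C.2 Proof of Theorem 4

Let $\mathcal W_0$ be the workload of the test, with $m$ cells in total and record universe $\mathcal X$. Take $C$ from Lemma 3 and $N=C^2m^2$. Let $\mathcal W$ consist of $C$ copies of $\mathcal W_0$ on disjoint attributes, with all weights divided by $C^2$. Since $n,k,K,C$ are constants, this takes polynomial time.

**No case.** Apply Lemma 2 with $s+\gamma$, and use its budgets in every copy. Then $F\le C(s+3\gamma)$ and $L\le(1+\gamma)c/C$. Theorem 1 gives part 1.

**Yes case.** Define
$$\phi(u)=\Big(\sqrt{\mathrm{Imp}_A/n_A}\ \bigotimes_{i\in A}\mathbf e_{u_i}\Big)_{A\in\mathcal W_0}.$$
After the answers are rescaled accordingly, the error on $\mathcal W$ is exactly $\|\mathcal M(D)-T(D)\|^2/C^2$.

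Draw $y$ from the promised distribution, and give every copy of a variable the same value. Draw $u$ uniformly. Set $u_i'=u_i$ where $y_i=1$. Elsewhere choose $u_i'$ independently and uniformly among the other $n-1$ values. The pair $(u,u')$ is exchangeable.

Write $\mathbf P$ for the common value of the $\mathbf P_i$, and put
$$\Delta_A=\bigotimes_{i\in A}\mathbf P\mathbf e_{u_i'}-\bigotimes_{i\in A}\mathbf P\mathbf e_{u_i},\qquad h_A=\mathbb E[1-y_A].$$
The vector $\Delta_A$ is an orthogonal projection of a difference of two standard basis vectors, and $\|\Delta_A\|^2=2p_A(1-y_A)\le2$.

Given $y$, different attributes are independent. The vectors $\mathbf P\mathbf e_{u_i}$ and $\mathbf P\mathbf e_{u_i'}$ have mean zero, second moment $\mathbf P/n$, and cross moment $y_i\mathbf P/n$. It follows that
$$\mathbb E[\Delta_A\Delta_A^T]=\frac{2h_A}{n_A}\,\mathbf P^{\otimes|A|},\qquad\mathbb E[\Delta_A\Delta_{A'}^T]=0\quad(A\ne A').\tag{5}$$

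Call $A$ *good* if $h_A\ge c_{|A|}-\gamma$. In that case $h_A\ge c_{|A|}/2\ge1/2$. Let the block of $\psi$ indexed by $A$ be $\sqrt{n_A/(2h_A)}\,\Delta_A$ if $A$ is good, and zero otherwise. Then $\psi$ is antisymmetric and $\|\psi\|^2\le2m$, and (5) gives $\mathbb E[\psi\psi^T]\preceq\mathbf I$. Moreover,
$$\langle\psi,\phi(u')-\phi(u)\rangle=\sum_{A\text{ good}}\omega_A\sqrt{\frac{2c_{|A|}}{h_A}}\,(1-y_A)\in[0,4].$$

With probability at least $1-2\gamma$, a tuple meets the Yes condition and receives distinct attributes. It then yields a nonempty good set. Since every $c_j\le2$,
$$b=\sum_{A\text{ good}}\omega_A\sqrt{2c_{|A|}h_A}\ \ge\ \sqrt2\sum_{A\text{ good}}\omega_A(c_{|A|}-\gamma)\ \ge\ \sqrt2\,(c-5\gamma).$$
Lemma 3 now gives part 2. ∎

## D Proofs for the Gap Problems

In this appendix, $u$ and $w$ denote vertices on the two sides of a bipartite graph. We will use the inequality
$$1-\prod_iy_i\le\sum_i(1-y_i)\qquad(y_i\in[-1,1]),\tag{6}$$
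which follows by induction from $(1-y_1)(1-y_2)\ge0$.

A *Label Cover* instance has a map $\pi:[R']\to[R]$ on each edge $(u,w)$. A labeling $\sigma$ satisfies the edge if $\pi(\sigma(w))=\sigma(u)$. For every $\tau>0$ there are $R,R'$ such that it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies at most a $\tau$ fraction of the edges [2, 22].

### D.1 Proof of Lemma 4

The variables are $(u,a)$ for $a\in[R]$ and $(w,\ell)$ for $\ell\in[R']$. Put $\lambda=\gamma/2$, and $c_j=\kappa$ for all $j$. Choose a random edge $(u,w)$ and build a tuple in two stages.

1. Independently for each $a\in[R]$, toss a fair coin. On heads, append $(u,a)$. On tails, append all $(w,\ell)$ with $\pi(\ell)=a$.
2. Append each of the $R+R'$ variables of $u$ and $w$ independently with probability $\lambda$.

The length is at most $k=2(R+R')$, and the distribution has polynomial size.

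*Yes case.* Given a satisfying labeling, put $y=-r$ on the chosen label of each vertex, and $y=1$ elsewhere. The first stage appends exactly one variable of value $-r$. The second appends none with probability at least $1-\gamma$, and then $1-y_t=\kappa$.

*No case.* Suppose $\mathrm{val}(y)>1+\gamma$, that is, $\mathbb E[y_t]<-2\lambda$. Then at least a $\lambda$ fraction of the edges have $\mathbb E[y_t\mid u,w]\le-\lambda$. Fix such an edge. We have
$$\mathbb E[y_t\mid u,w]=\prod_{a\in[R]}\frac{y_{u,a}+\prod_{\ell\in\pi^{-1}(a)}y_{w,\ell}}2\ \cdot\ \prod_v\big(1-\lambda(1-y_v)\big),$$
where $v$ ranges over the variables of $u$ and $w$. All factors lie in $[-1,1]$, and those of the second product are nonnegative.

The second product is therefore at least $\lambda$, which implies $\sum_v(1-y_v)\le H:=\lambda^{-1}\ln(1/\lambda)$. Also, some factor of the first product is at most $-\lambda$. Both terms in its numerator are then at most $1-2\lambda$. By (6), its index $a$ satisfies
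$$1-y_{u,a}\ge2\lambda,\qquad\sum_{\ell\in\pi^{-1}(a)}(1-y_{w,\ell})\ge2\lambda .$$

Let each vertex independently choose a label with probability proportional to $1-y$, or arbitrarily if all these numbers vanish. The fixed edge is satisfied with probability at least $(2\lambda/H)^2$. Some labeling thus satisfies a $\lambda(2\lambda/H)^2$ fraction of the edges. This number depends only on $\gamma$, so choosing $\tau$ below it gives a contradiction. ∎

### D.2 Proof of Lemma 5

We follow Håstad's method [12]. Our tests have no negations, so each table is queried twice. The variables are $(u,x)$ for $x\in\{\pm1\}^R$ and $(w,z)$ for $z\in\{\pm1\}^{R'}$. Take $c_4=2$.

Choose a random edge $(u,w)$ and independent uniform $x,x',z$. Set
$$z'_\ell=-z_\ell\,x_{\pi(\ell)}\,x'_{\pi(\ell)}\,\nu_\ell,$$
where the independent signs $\nu_\ell$ equal $-1$ with probability $\gamma$. The tuple is $\big((u,x),(u,x'),(w,z),(w,z')\big)$.

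*Yes case.* For a satisfying labeling, put $y_{u,x}=x_{\sigma(u)}$ and $y_{w,z}=z_{\sigma(w)}$. Then $y_t=-\nu_{\sigma(w)}$, which equals $-1$ with probability $1-\gamma$.

*No case.* Write $f=y_{u,\cdot}$ and $g=y_{w,\cdot}$. For $S\subseteq[R']$, let $\pi_\oplus(S)$ be the set of labels with an odd number of preimages in $S$. Fourier expansion gives
$$\mathbb E[y_t\mid u,w]=\sum_S(-1)^{|S|}(1-2\gamma)^{|S|}\,\hat g(S)^2\,\hat f(\pi_\oplus(S))^2 .$$
Only odd sets can contribute negatively, and for them $\pi_\oplus(S)\ne\emptyset$. Also $(1-2\gamma)^{|S|}\le1/(2\gamma|S|)$. So $\mathrm{val}(y)>1+\gamma$ implies
$$\mathbb E_{u,w}\sum_{|S|\text{ odd}}\frac{\hat g(S)^2\,\hat f(\pi_\oplus(S))^2}{|S|}>2\gamma^2 .$$

Let each vertex choose a set with probability equal to its squared Fourier coefficient, and then a uniform label from that set. These probabilities sum to at most 1 by Parseval's identity. Use an arbitrary label for the remaining probability and for the empty set. The expected fraction of satisfied edges is at least the left side above. Taking $\tau=2\gamma^2$ gives a contradiction. ∎

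### D.3 Proof of Lemma 6

Let $\zeta\approx-0.689$ attain the minimum that defines $\alpha$. Put $\beta=\frac2\pi\arccos\zeta\approx1.484$, so that $1-\zeta=\beta/\alpha$. For $f:\{\pm1\}^R\to[-1,1]$, define
$$\mathrm{Stab}(f)=\sum_S\zeta^{|S|}\hat f(S)^2,\qquad\mathrm{Inf}^{\le j}_\ell(f)=\sum_{S\ni\ell,\ |S|\le j}\hat f(S)^2 .$$
We use two published results.

- **Linear unique games [15].** Assume UGC. For every $\tau>0$ there is an $R$ such that, for systems of equations $\sigma(w)=\sigma(u)+a_e$ over $\mathbb Z_R$, it is NP-hard to distinguish value at least $1-\tau$ from value at most $\tau$.
- **Majority Is Stablest, for negative correlation [15, 19].** For every $\theta>0$ there are $j$ and $\xi>0$ such that, if $\mathrm{Inf}_\ell^{\le j}(f)\le\xi$ for all $\ell$, then $\mathrm{Stab}(f)\ge1-\beta-\theta$.

We take the system to be bipartite by passing to its double cover. A random labeling has expected value $1/R$, so necessarily $R\ge1/\tau$.

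**The tests.** The variables are $(w,z)$ for $z\in\{\pm1\}^{\mathbb Z_R}$. To *query* a point $x$ from $u$, choose a random edge $e=(u,w)$ at $u$ and append $(w,x^e)$, where $x^e_{\ell+a_e}=x_\ell$. Different queries use independent edges. Choose $u$ as the endpoint of a random edge, and run one of the following tests. Products of points are coordinatewise.

- **Pair test.** Query $x$ and $x\nu$. Here $x$ is uniform, and $\nu$ has independent signs of mean $\zeta$.
- **Triple test.** Query $x$, $x'$ and $-xx'\nu$. Here $x,x'$ are uniform, and $\nu$ has independent signs of mean $1-\gamma/2$.

Set $c_2=\beta/\alpha$ and $c_3=2$. For $k=2$, always run the pair test, so that $c=\beta/\alpha$, and take $s=\beta$. For $k=3$, run the pair test with probability $1/(1+\beta)$ and the triple test otherwise, and take
$$c=\frac{\beta/\alpha+2\beta}{1+\beta},\qquad s=\frac{2\beta}{1+\beta}.$$
The ratios $c/s$ are $1/\alpha$ and $1+1/(2\alpha)$. Since $R$ is constant, the probabilities and $c_2$ can afterwards be rounded to rationals. This changes $c$ and $\gamma$ by arbitrarily small amounts.

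**Yes case.** Let $\sigma$ have value at least $1-\tau$. Choose $a\in\mathbb Z_R$ uniformly and put $y_{w,z}=z_{\sigma(w)+a}$. With probability at least $1-3\tau$, all queried edges are satisfied. In that event, $\mathbb E_a[1-y_t]$ equals $1-\frac1R\sum_\ell\nu_\ell$ in the pair test, and $1+\frac1R\sum_\ell\nu_\ell$ in the triple test. By Chebyshev's inequality, this is at least $c_{|t|}-\gamma$ except with probability $4/(\gamma^2R)$. The Yes condition follows for small $\tau$.

**No case.** Fix $y\in[-1,1]^V$, and let $f_u(x)=\mathbb E_{e=(u,w)}[y_{w,x^e}]$. Given $u$, the values of the two tests are
$$v_2=1-\mathrm{Stab}(f_u),\qquad v_3=1-\sum_S(-1)^{|S|}(1-\gamma/2)^{|S|}\hat f_u(S)^3 .$$
Take $j$ and $\xi$ from Majority Is Stablest with $\theta=\gamma/2$. Increase $j$ and decrease $\xi$ until $(1-\gamma/2)^j\le\theta$ and $\sqrt\xi\le\theta$. Call $u$ *influential* if $\mathrm{Inf}_\ell^{\le j}(f_u)>\xi$ for some $\ell$.

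Few vertices are influential, by the decoding argument of [15]. Label such a vertex $u$ by $\ell$. By convexity, at least a $\xi/2$ fraction of its edges have $\mathrm{Inf}^{\le j}_{\ell+a_e}(y_{w,\cdot})\ge\xi/2$. Each $w$ has at most $2j/\xi$ coordinates of this influence, and we label it by a random one. In expectation, this satisfies at least a $\xi^2/(4j)$ fraction of the edges at $u$. So $u$ is influential with probability at most $4j\tau/\xi^2$, which is at most $\gamma/4$ for small $\tau$.

Now suppose $u$ is not influential, and let $m=|\mathbb Ef_u|$. The odd part of $f_u$ takes values in $[-1,1]$ and has no larger influences, so Majority Is Stablest applies to it. The even part contributes at least $m^2$ to $\mathrm{Stab}(f_u)$. Thus
$$v_2\le\beta-m^2+\theta .$$
Applying (6) to whichever of $\pm f_u$ has mean $m$ also gives
$$v_2\le2(1-m).$$
If $m\le1/2$, then $m^2\ge\beta m^3$. If $m\ge1/2$, then $2\le\beta(1+m+m^2)$. Using the first bound in the first case and the second bound in the other, we get
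$$v_2\le\beta(1-m^3)+\theta .$$

In the expression for $v_3$, Parseval's identity bounds the total contribution of the nonempty sets by $\max_{S\ne\emptyset}(1-\gamma/2)^{|S|}|\hat f_u(S)|\le\theta$. Hence $v_3\le1+m^3+\theta$. Combining the two estimates, the terms in $m^3$ cancel:
$$v_2\le\beta+\theta,\qquad\frac{v_2+\beta v_3}{1+\beta}\le\frac{2\beta}{1+\beta}+\theta .$$
For both orders, the value given $u$ is therefore at most $s+\gamma/2$. The influential vertices contribute at most another $\gamma/2$, so $\mathrm{val}(y)\le s+\gamma$. ∎
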